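# Signed Spectral Clustering with Farthest Neighbours: Voronoi Limits and a Sharp Threshold for the Diagonal Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** To cluster a point cloud with the signed power mean Laplacian $L_p$, one joins each point to its nearest neighbours by positive edges and to its farthest neighbours by negative edges. We determine what this method computes on large samples from separated clusters, for every $p\le1$. With any fixed diagonal shift, the first eigenvectors become functions of the farthest point of the support. If the convex hull of the support is a polytope, they converge to its farthest-point Voronoi partition, whatever the clusters are. For $p\le0$ a vanishing shift restores consistency, and we find the sharp threshold. The proofs rest on two Poincaré inequalities for the farthest neighbour graph.

## 1. Introduction

Signed graphs allow a clustering method to use dissimilarity together with similarity. Mercado, Tudisco and Hein (2019) merge the two through a matrix power mean $L_p$ of Laplacians. In their stochastic block model, very negative exponents behave like a logical `OR`: one informative layer is enough. Their comparison on labelled data uses quite different graphs, with positive edges between nearest neighbours and negative edges between farthest neighbours.

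We ask what the method converges to on these graphs. We consider separated clusters, so that the components of the positive graph are exactly the clusters. The block model suggests that recovery should then be automatic. It is not.

**Contributions.** We first show that, for a fixed shift, the smallest eigenvalues of $L_p$ tend to a constant that does not depend on the distribution. The eigenvectors see a point only through its farthest point in the support. This gives examples where both layers are informative and the limiting error is close to that of guessing. Second, we let the shift vary with the sample size and identify one ratio that decides between this collapse and recovery of the clusters. Recovery is guaranteed below an explicit polynomial threshold for $p<0$, and for superpolynomially small shifts at $p=0$. For $0<p\le1$ no shift prevents the collapse. Third, we determine the scale and the limiting shape of the low eigenvectors of the farthest neighbour graph. Proofs are in the appendices.

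**Notation.** We write $A[u]=u^TAu$ and order eigenvalues increasingly. The "first" eigenvectors are those with smallest eigenvalues. The positive constants $c,C$ do not depend on $n$, and $\asymp$ means equality up to such constants. For vectors and matrices, $o(1)$ refers to the Euclidean and spectral norms.

## 2. Related work

**Signed graphs.** Signed Laplacians were proposed by Kunegis et al. (2010) and Chiang et al. (2012). Mercado et al. (2016) introduced the geometric mean and tested it on nearest and farthest neighbour graphs. The guarantees of Mercado et al. (2016; 2019), and the later ones of Cucuringu et al. (2021), concern block models.

**Large sample limits.** Consistency of unsigned spectral clustering is well understood (von Luxburg et al., 2008; García Trillos & Slepčev, 2018), including for nearest neighbour graphs (Calder & García Trillos, 2022). We borrow from this literature the comparison of vectors with functions through transport maps and local averages. Other graph methods are known to degenerate on large samples (Nadler et al., 2009; von Luxburg et al., 2014). A farthest neighbour graph falls outside these results, since all its edges are long and meet a vanishing fraction of the vertices. We know of no earlier limit theorem for its spectrum.

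### 2.1. The Nearest and Farthest Neighbour Graph

Given $X_1,\dots,X_n\in\mathbb R^m$, the unweighted graph $G^+$ joins two points if either is among the $k^+$ nearest neighbours of the other. Let $N_i$ index the $k^-$ points farthest from $X_i$. The unweighted graph $G^-$ joins $i$ and $j$ if $j\in N_i$ or $i\in N_j$.

We call the elements of $H=\bigcup_iN_i$ *hubs*. Let $P$ be the coordinate projection onto $H$, and $P^\perp=I-P$.

### 2.2. The Signed Power Mean Laplacian

With adjacency matrices $W^\pm$ and degree matrices $D^\pm=\mathrm{diag}(d_i^\pm)$, put
$$L=I-(D^+)^{-1/2}W^+(D^+)^{-1/2},\qquad Q=I+(D^-)^{-1/2}W^-(D^-)^{-1/2}.$$
Both have spectrum in $[0,2]$. The signed power mean Laplacian is
$$L_p=M_p(L+\varepsilon I,\;Q+\varepsilon I),\qquad M_p(A,B)=\Big(\frac{A^p+B^p}{2}\Big)^{1/p},$$
where $M_0(A,B)=\exp(\frac12\log A+\frac12\log B)$. The shift $\varepsilon\ge0$ must be positive if $p\le0$. For $p<1$, the algorithm of Mercado et al. (2019) finds $k$ clusters by running $k$-means on the first $k$ eigenvectors. They recommend $\varepsilon=\log_{10}(1+|p|)+10^{-6}$.

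## 3. Large Sample Analysis of the Signed Power Mean Laplacian

Let the $X_i$ be independent with law $\mu$ and support $\Omega\subset\mathbb R^m$, $m\ge2$. Define
$$\phi_x(y)=\max_{z\in\Omega}|x-z|^2-|x-y|^2 ,$$
so that the farthest neighbours of $x$ are the sample points where $\phi_x$ is smallest. We assume throughout:

- **(A1)** $\Omega$ is the disjoint union of clusters $\Omega_1,\dots,\Omega_k$, each the closure of a bounded connected Lipschitz domain. The density of $\mu$ is continuous and positive on $\Omega$.
- **(A2)** For some $\nu>0$ and all $0<s\le1$, the mass $\mu\{\phi_x\le s\}$ is at least $cs^\nu$ for $x\in\operatorname{conv}\Omega$, and at most $Cs^\nu$ for $x\in\Omega$.
- **(A3)** The scales $h=(k^+/n)^{1/m}$ and $t=(k^-/n)^{1/\nu}$ satisfy $h\to0$, $t=o(h)$ and $nt^m\ge\log^2n$.

These conditions cover both polyhedral and smooth supports.

**Proposition 1.** *Assume (A1).*

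1. *If $\operatorname{conv}\Omega$ is a polytope, then (A2) holds with $\nu=m$.*
2. *Suppose that $\partial\Omega$ is $C^2$ and that, at each farthest point $a$ of each $x\in\Omega$, all principal curvatures exceed $1/|x-a|$. Then (A2) holds with $\nu=(m+1)/2$.*

In the first case, (A3) says that $\log^2n\le k^-\ll k^+\ll n$. The second case includes two or more disjoint balls, and concentric annuli. There (A3) allows $k^+=k^-=\lceil\sqrt n\,\rceil$ in every dimension.

Almost every $x$ has a unique farthest point $F(x)\in\Omega$, because the convex function $\max_{y\in\Omega}(|y|^2-2\langle x,y\rangle)$ is differentiable almost everywhere. Two subspaces of $L^2(\mu)$ compete:
$$\mathcal C=\operatorname{span}\{\mathbf 1_{\Omega_1},\dots,\mathbf 1_{\Omega_k}\},\qquad \mathcal V=\{\text{functions of }F\},\qquad r=\dim\mathcal V\le\infty .$$
If $r<\infty$, as for a polytope, then $\mathcal V$ is spanned by the indicators of the $r$ level sets of $F$ with positive mass. These form the *farthest-point Voronoi partition*.

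To compare vectors with functions we use the following theorem of García Trillos and Slepčev (2015). On a bounded connected Lipschitz domain with density bounded above and below, there are almost surely transport maps onto the empirical measure that move points by $O((\log n)^{3/4}n^{-1/2})$ if $m=2$, and by $O((\log n/n)^{1/m})$ if $m\ge3$. Applied to each cluster, it gives maps $T:\Omega\to\{1,\dots,n\}$ with $T(X_i)=i$ and, uniformly,
$$|X_{T(x)}-x|=o(t),\qquad \mu(T^{-1}(i))=(1+o(1))/n. \tag{1}$$
We identify $u\in\mathbb R^n$ with the function $\sqrt n\,u_{T(x)}$, which preserves norms up to a factor $1+o(1)$. Distances to $\mathcal C$ and $\mathcal V$ are taken in $L^2(\mu)$. For $g\in L^2(\mu)$ let $\hat g=(g(X_i)/\sqrt n)_i$. Lipschitz approximation and the strong law show that $\hat g\to g$ almost surely.

All limits below hold almost surely. The hubs turn out to be a fraction $O(t)$ of the sample, so $P^\perp u$ describes the embedding of almost all points.

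**Theorem 1.** *Let $p\le1$ and let the shifts $\varepsilon_n$ converge to $\varepsilon$, where $\varepsilon>0$ or $p>0$. For every finite $j\le r$,*
$$\lambda_j(L_p)\to\lambda_1\Big(M_p\Big(\begin{pmatrix}0&0\\0&1\end{pmatrix}+\varepsilon I,\ \begin{pmatrix}1&1\\1&1\end{pmatrix}+\varepsilon I\Big)\Big).$$
*Uniformly over unit vectors $u$ in the span of the first $j$ eigenvectors,*
$$\operatorname{dist}(P^\perp u,\mathcal V)\to0,\qquad \|Pu\|^2\to\beta_*^2,$$
*where $\beta_*^2\in(0,\frac13)$ depends only on $p$ and $\varepsilon$.*

For the unshifted arithmetic mean, the limiting eigenvalue is $(3-\sqrt5)/4$. The clusters do not appear in the statement. In the block model a constant gap separates the informative eigenvalues of $L$ from the others. Here all smooth functions have energy $O(h^2)$, and a fixed shift hides the differences between them.

### 3.1. Consistency under a Vanishing Shift

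The hubs can carry a constant share of an eigenvector, and our notion of convergence allows for this.

**Definition 1.** Consider a partition of $\Omega$ into $\ell$ sets of positive mass, whose indicators span $\mathcal A$. The first $\ell$ eigenvectors *converge to the partition* if, uniformly over unit vectors $u$ in their span, $\operatorname{dist}(P^\perp u,\mathcal A)\to0$ and $\|Pu\|^2\le\frac13+o(1)$.

Let $\psi(s)=(s+\varepsilon_n)^p$, or $\psi(s)=\log(s+\varepsilon_n)$ if $p=0$. The deciding ratio is
$$\Gamma_n=\frac{\psi(2)-\psi(t)}{\psi(h^2)-\psi(0)} .$$

**Theorem 2.** *Let $p\le1$ and let $(\varepsilon_n)$ be any bounded sequence of shifts.*

1. *If $\Gamma_n\to0$, the first $k$ eigenvectors of $L_p$ converge to the partition into clusters.*
2. *If $\Gamma_n\to\infty$, then $\langle u_j,\hat g\rangle\to0$ for every $g\perp\mathcal V$ and every finite $j\le r$, where $u_j$ is the $j$-th unit eigenvector. If $r<\infty$, the first $r$ eigenvectors converge to the farthest-point Voronoi partition.*

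**Corollary 1.**

- *If $0<p\le1$ or $\liminf\varepsilon_n>0$, the second case holds.*
- *If $p=0$, the first case holds when $\log(1/\varepsilon_n)\gg\log(1/t)$, and the second when $\varepsilon_n\ge h^2$.*
- *If $p<0$ and $h^2\le t$, the first case holds when $\varepsilon_n\ll\varepsilon_n^*$ and the second when $\varepsilon_n\gg\varepsilon_n^*$, where*
$$\varepsilon_n^*=\big(h^2\,t^{|p|}\big)^{1/(1+|p|)} .$$

The condition $h^2\le t$ is automatic for smooth supports with $k^+=k^-$. The next corollary passes from eigenvectors to the output of the algorithm.

**Corollary 2.** *Suppose that the first $\ell$ eigenvectors converge to a partition. Then every optimal $\ell$-means clustering of their rows agrees with that partition on all but $o(n)$ points, up to relabelling.*

### 3.2. Spectrum of the Farthest Neighbour Graph

Both theorems depend on the following result. For $u\in\mathbb R^n$ let $\bar u=(k^-)^{1/2}(D^-)^{-1/2}u$. This vector agrees with $u$ outside the hubs.

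**Theorem 3.** *For all large $n$ and all $u\in\mathbb R^n$,*
$$\operatorname{dist}(\bar u,\mathcal V)^2\le C\,Q[u],\qquad \operatorname{dist}(\bar u,\mathcal C)^2\le \frac Ct\,Q[u].$$
*Moreover, $\lambda_{k+1}(Q)\ge ct$, and $\lambda_j(Q)\le C_jt$ for every finite $j\le r$.*

Points within distance $ct$ share many farthest neighbours, but this alone gives a gap of order $t^2$. To reach the correct order $t$, we use that the spread of the farthest neighbours of $x$ is controlled by the divergence of a bounded vector field. No continuity of $F$ is needed.

## 4. Examples

**Two triangles.** Let $\Omega_1$ have vertices $a=(10,1)$, $(-4,1)$ and $(-4,2)$. Let $\Omega_2=-\Omega_1$ and let $\mu$ be uniform. For $x\in\Omega$ we have $\max_\pm|x\pm a|^2-|x|^2\ge97+20|x_1|$, while every other vertex gives at most $28+8|x_1|$. Hence $r=2$, and the cells are the two sides of the line $10x_1+x_2=0$.

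The fraction of $\Omega_1$ on the side of $a$ is $101^2/(140\cdot139)\approx0.524$. Thus no positive edge joins different clusters, and most negative edges do. Still, for every $p<1$ and every fixed shift, the clustering error tends to about $47.6\%$. For $p<0$ and a small enough shift it tends to zero.

**Concentric annuli.** For a radial density, $F(x)$ depends only on $x/|x|$, so the centred cluster indicators are orthogonal to $\mathcal V$, and $r=\infty$. With a fixed shift, any fixed number of first eigenvectors is asymptotically uncorrelated with the labels.

Our results are asymptotic in fixed dimension and do not contradict the finite benchmarks of Mercado et al. (2019). They do not cover $p>1$, bounded $k^\pm$, or the regime $\Gamma_n\asymp1$.

# Appendices

Appendix A collects basic estimates. Appendices B, C and D prove Theorems 3, 1 and 2. Appendix E proves the corollaries, and Appendix F proves Proposition 1.

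We fix a sample sequence for which (1) holds and $\hat g\to g$ for the countably many functions used. The arguments are then deterministic, and $n$ is always large.

## A. Basic Estimates

The function $\phi_x(y)$ is Lipschitz in both variables on $\operatorname{conv}\Omega$. Fix $\delta>0$ and let $\delta t\le s\le1$. By (1), a ball of radius $s$ centred in $\Omega$ contains $\asymp ns^m$ sample points, and
$$\#\{j:\phi_x(X_j)\le s\}\asymp ns^\nu\qquad(x\in\Omega). \tag{2}$$
The constants do not depend on $\delta$. The lower bound also holds for $x\in\operatorname{conv}\Omega$, and the upper bound for $s>1$. Since $k^-=nt^\nu$, there is $c_0>0$ such that
$$\{j:\phi_x(X_j)\le c_0t\}\subset N_{T(x)}\subset\{j:\phi_x(X_j)\le Ct\}\qquad(x\in\Omega). \tag{3}$$

By (3), every hub lies within $Ct$ of a sphere enclosing $\Omega$, hence within $Ct$ of $\partial\Omega$. As the boundary is Lipschitz, $|H|\le Cnt$, and a ball of radius $Ch$ contains $O(nth^{m-1})$ hubs. In particular $P\hat g\to0$ for fixed $g\in L^2(\mu)$.

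The first two parts of the next lemma are standard. Write $g^+=(D^+/k^+)^{1/2}\hat g$.

**Lemma 1.**

1. *The kernel of $L$ is $\mathcal K=\{g^+:g\in\mathcal C\}$, and $\lambda_{k+1}(L)\ge ch^2$.*
2. *For Lipschitz $g$, we have $g^+=\hat g+o(1)$ and $L[g^+]\le C_gh^2$.*
3. *$\|(L-I)P\|\to0$.*

*Proof.* By the ball counts, points within $c_1h$ are adjacent, adjacent points are within $Ch$, and $k^+\le d_i^+\le Ck^+$. So no edge joins two clusters, and $L[g^+]\le C_gh^2$. By (1) and continuity of the density, at distance more than $C'h$ from the boundary the $k^+$-neighbour radii of adjacent points have ratio $1+o(1)$, and $d_i^+=(1+o(1))k^+$. This proves part 2.

For part 1, let $z=(D^+)^{-1/2}u$, and let $U(x)$ be the average of the $z_j$ with weights $(1-2|x-X_j|/(c_1h))_+$. With $i=T(x)$,
$$|U(x)-z_i|^2+h^2|\nabla U(x)|^2\le\frac C{k^+}\sum_{j\sim i}(z_i-z_j)^2 .$$
Integration and the Poincaré inequality on each cluster give $\operatorname{dist}(u,\mathcal K)^2\le Ch^{-2}L[u]$.

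For part 3, the nonnegative matrix $(I-L)P$ has column sums $O(1)$ and row sums $O(t/h)$. Its norm is therefore $O(\sqrt{t/h})$. ∎

Define
$$f(s)=\frac{\psi(s)-\psi(0)}{\psi(2)-\psi(0)},\qquad R=1-f,\qquad S=f(L)+f(Q).$$
Then $S=2f(L_p-\varepsilon_nI)$ and $\Gamma_n=R(t)/f(h^2)$. The function $f$ is increasing, so $S$ and $L_p$ have the same ordered eigenvectors.

For $p\le1$, $f$ is concave with $f(0)=0$ and $f(2)=1$. Hence $f(s)\ge s/2$ and $|f(s)-f(1)|\le|s-1|$ on $[0,2]$. By Lemma 1,
$$\|(f(L)-f(1)I)P\|\to0. \tag{4}$$

## B. Proof of Theorem 3

Let $z=(D^-)^{-1/2}u$, so that $Q[u]$ is the sum of $(z_i+z_j)^2$ over the edges of $G^-$. With $i=T(x)$, set
$$e(x)^2=\frac1{k^-}\sum_{j\in N_i}(z_i+z_j)^2 .$$
The vector $\bar u$ corresponds to the function $\sqrt{nk^-}\,z_{T(x)}$, and $nk^-\int e^2\,d\mu\le CQ[u]$.

**The first inequality.** Let $x,x'\in\Omega$ have the same farthest point $a$, and let $x''$ be their midpoint. The expression $|x-a|^2-|x-y|^2$ is affine in $x$. So $a$ is also farthest from $x''$, and $\phi_{x''}=(\phi_x+\phi_{x'})/2$.

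By (2), at least $ck^-$ sample points satisfy $\phi_{x''}\le c_0t/2$. By (3), they lie in both $N_{T(x)}$ and $N_{T(x')}$. Averaging over them gives
$$|z_{T(x)}-z_{T(x')}|\le C\big(e(x)+e(x')\big).$$
Now draw $x,x'$ from $\mu$, conditionally independent given a common value of $F$. The mean square of the left side is twice the squared distance from $z_{T(\cdot)}$ to $\mathcal V$. This proves the first inequality.

**A smoothed farthest point.** Let $\tau=\delta t$, with a constant $\delta$ chosen below. For $x\in\Omega$ define
$$\pi_j(x)=\frac{e^{|x-X_j|^2/\tau}}{\sum_le^{|x-X_l|^2/\tau}},\qquad F_\tau=\sum_j\pi_jX_j,\qquad \sigma^2=\sum_j\pi_j|X_j-F_\tau|^2 .$$
Differentiation gives the usual fluctuation identities for Gibbs weights:
$$\nabla\pi_j=\frac2\tau\,\pi_j\,(F_\tau-X_j),\qquad \sigma^2=-\frac\tau2\operatorname{div}F_\tau. \tag{5}$$
Summing (2) over the levels $s=\tau,2\tau,\dots$ shows that
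$$n\tau^\nu\pi_j(x)\asymp e^{-\phi_x(X_j)/\tau},\qquad \sum_j\pi_j(x)\phi_x(X_j)\le C\tau, \tag{6}$$
with constants independent of $\delta$.

Choose $\kappa>0$, independent of $\delta$, such that $n\tau^\nu\pi_j\ge2\kappa$ whenever $\phi_x(X_j)\le\tau$. Put $\omega_j=(\pi_j-\kappa/(n\tau^\nu))_+$. Then $\sum_j\omega_j\ge c$, and $\omega_j(x)>0$ forces $\phi_x(X_j)\le C\tau$. Fix $\delta$ so small that, by (3), this forces $j\in N_{T(x)}$. From now on $\tau\asymp t$, and $\pi_j(x)\asymp1/k^-$ for $j\in N_{T(x)}$.

**The second inequality.** The function $U=-\sum_j\omega_jz_j/\sum_j\omega_j$ is Lipschitz on $\Omega$, with gradient $-\sum_j(z_j+U)\nabla\omega_j/\sum_j\omega_j$. By (5) and Cauchy–Schwarz, almost everywhere
$$|U(x)-z_{T(x)}|\le Ce(x),\qquad |\nabla U|\le\frac Ct\,\sigma e. \tag{7}$$

Fix a cluster $\Omega_l$. Let $V$ be $U$ minus its Lebesgue median there, and let $J=\int_{\Omega_l}|V||\nabla V|$. As in the proof of Cheeger's inequality, apply the $L^1$ Poincaré inequality to $V|V|$, which has median zero. Together with the $W^{1,1}$ trace inequality, this gives
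$$\int_{\Omega_l}V^2+\int_{\partial\Omega_l}V^2\le CJ .$$
The field $F_\tau$ is uniformly bounded, so (5) and integration by parts yield $\int_{\Omega_l}V^2\sigma^2\le CtJ$. By (7),
$$J\le\frac Ct\int_{\Omega_l}|V|\sigma e\le\frac Ct\,(tJ)^{1/2}\Big(\int_{\Omega_l}e^2\Big)^{1/2}.$$
Hence $\int_{\Omega_l}V^2\le CJ\le Ct^{-1}\int_{\Omega_l}e^2$. Summing over the clusters and using the first bound in (7) proves the second inequality.

The eigenvalue bounds follow from the next two lemmas and the min-max principle. For the upper bound, note that the functions $G\circ F$ with $G$ Lipschitz are dense in $\mathcal V$. We write $P_{\mathcal K}$ for the orthogonal projection onto $\mathcal K$.

**Lemma 2.** *For every $w\in\mathbb R^n$,*
$$\|w-\bar w\|-\sqrt{2Q[w]}\le\|\bar w\|\le\|Pw\|+\sqrt{2Q[w]}. \tag{8}$$
*There is $\delta_0>0$ such that $Q[w]\le\delta_0t\|w\|^2$ implies $\|P_{\mathcal K}w\|\ge\|w\|/3$.*

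*Proof.* Let $z=(D^-)^{-1/2}w$. On the pairs $(i,j)$ with $j\in N_i$, set $\xi_{ij}=z_i$ and $\zeta_{ij}=z_j$. Then $\|\xi\|=\|\bar w\|$ and $\|\xi+\zeta\|^2\le2Q[w]$. A hub $j$ belongs to between $d_j^--k^-$ and $d_j^-$ of the sets $N_i$, and other vertices belong to none. Thus $\|w-\bar w\|\le\|\zeta\|\le\|Pw\|$, which gives (8).

Let $\|w\|=1$ and $Q[w]\le\delta_0t$. By (8), $\|\bar w\|\ge\frac12-o(1)$. By the second inequality and Lemma 1, $\bar w$ is within $\sqrt{C\delta_0}+o(1)$ of $\mathcal K$. Finally, $w-\bar w$ is supported on $H$, and $\|P_{\mathcal K}P\|\to0$. A small $\delta_0$ gives the claim. ∎

**Lemma 3.** *For Lipschitz $G:\mathbb R^m\to\mathbb R$ there are vectors $a=P^\perp a$ and $b=Pb$, linear in $G$, such that*
$$a\to G\circ F,\qquad \|b\|=\|a\|+o(1),\qquad Q[a-b]+(2I-Q)[a+b]\le C_Gt .$$

*Proof.* Set $a_i=G(F_\tau(X_i))/\sqrt n$ for $i\notin H$, and $b_j=G(X_j)\sqrt{d_j^-/(nk^-)}$ for $j\in H$. Both vectors are bounded in norm.

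By (1), the weights $\pi_j$ at $x$ and at $X_{T(x)}$ are comparable. By (6), they concentrate at $F(x)$ whenever the farthest point of $x$ is unique. Bounded convergence gives $a\to G\circ F$.

There are at most $|H|k^-$ edges between hubs, and they contribute $O(t)$ to each quadratic form. The other edges contribute at most
$$\frac{C_G}{nk^-}\sum_i\sum_{j\in N_i}|F_\tau(X_i)-X_j|^2\le\frac{C_G}n\sum_i\sigma(X_i)^2\le C_G\int_\Omega\sigma^2\le C_Gt .$$
The second step holds because comparable weights have comparable variances, and the last is (5) with the divergence theorem.

Thus $a-b$ and $a+b$ are approximate eigenvectors of $Q$ for $0$ and $2$. They are asymptotically orthogonal, which gives $\|b\|=\|a\|+o(1)$. ∎

## C. Proof of Theorem 1

Here $f$ converges uniformly to a continuous, strictly increasing function. We replace $f$ by this limit, at a cost $o(1)$. For the two matrices in the statement, the analogue of $S$ is
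$$S_*=\begin{pmatrix}1/2&1/2\\1/2&1/2+f(1)\end{pmatrix}.$$
Its least eigenvalue is $s_*=\frac12\big(1+f(1)-\sqrt{1+f(1)^2}\big)<f(1)/2$. The corresponding unit eigenvector is $(\alpha_*,-\beta_*)$ with $\alpha_*,\beta_*>0$. Since $f(1)\ge\frac12$,
$$\beta_*^2=\tfrac12\Big(1-f(1)\big/\sqrt{1+f(1)^2}\Big)<\tfrac13 .$$

**Upper bound.** Take $a,b$ from Lemma 3. Lemma 1 and Lipschitz approximation give $La=o(1)$. With (4) and Lemma 3, we obtain
$$Sa=\tfrac12(a+b)+o(1),\qquad Sb=\tfrac12(a+b)+f(1)b+o(1).$$
So $\alpha_*a-\beta_*b$ is an approximate eigenvector for $s_*$. Using $j$ linearly independent functions $G\circ F$ gives $\lambda_j(S)\le s_*+o(1)$.

**Lower bound.** Let $u$ be a unit vector with $S[u]\le s_*+o(1)$. Put $\alpha=\|P^\perp u\|$ and $\beta=\|Pu\|$. By (4) and $f(s)\ge s/2$,
$$S[u]\ge f(1)\beta^2+\tfrac12Q[u]-o(1).$$
Every negative edge meets $H$, so $P^\perp QP^\perp=P^\perp$. In particular $\alpha,\beta\neq0$, since $s_*<\frac12\le f(1)$.

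In the orthonormal basis $P^\perp u/\alpha$, $Pu/\beta$, the compression of $Q$ has the form $\begin{pmatrix}1&-s\\-s&q\end{pmatrix}$. Its spectrum lies in $[0,2]$, so $s^2\le q\le2-s^2$. Therefore
$$S[u]\ge f(1)\beta^2+\tfrac12(\alpha-\beta s)^2+\tfrac12\beta^2(q-s^2)-o(1).$$
If $\beta\ge\alpha$, the main term is at least $f(1)/2>s_*$. Otherwise it is at least $f(1)\beta^2+\frac12(\alpha-\beta)^2\ge s_*$. On the compact set of admissible parameters, it equals $s_*$ only at $(\alpha,\beta,s,q)=(\alpha_*,\beta_*,1,1)$. So the parameters converge to this point, and $\lambda_j(S)\to s_*$.

Let $w=P^\perp u/\alpha+Pu/\beta$. Then $Q[w]=1-2s+q\to0$. By (8),
$$1+\|P\bar w\|^2=\|\bar w\|^2\le1+o(1),$$
so $\bar w=P^\perp u/\alpha+o(1)$. Theorem 3 now gives $\operatorname{dist}(P^\perp u,\mathcal V)\to0$. ∎

## D. Proof of Theorem 2

Passing to subsequences, we may assume that $\varepsilon_n$ converges. If $p>0$ or the limit is positive, then $\Gamma_n\to\infty$, and the claims follow from Theorem 1 and $P\hat g\to0$.

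It remains to treat $p\le0$ and $\varepsilon_n\to0$. The formula for $\psi$ gives, for every fixed $\eta\in(0,1)$,
$$R(\eta t)\asymp R(t)\asymp R(t/\eta),\qquad R(\eta)=o(R(t)),\qquad f(\eta h^2)\asymp f(h^2)\asymp f(h^2/\eta). \tag{9}$$

We work with $S-I=f(L)-R(Q)$. For $0<\lambda\le1$ let $B_\lambda=\lambda(f(L)+\lambda I)^{-1}$. This symmetric contraction is the identity on $\mathcal K$. By (4), uniformly in $\lambda$,
$$B_\lambda P=\theta P+o(1),\qquad \theta=\frac{\lambda}{\lambda+f(1)}\le\frac23. \tag{10}$$

**Lemma 4.** *Let $\mathcal A\subset L^2(\mu)$ be finite-dimensional. Let $u_j=B_{\lambda_j}w_j$ be a bounded number of orthonormal vectors such that*
$$\|w_j\|=O(1),\qquad Q[w_j]\to0,\qquad \operatorname{dist}(\bar w_j,\mathcal A)\to0,$$
*and $B_{\lambda_j}\hat g=\hat g+o(1)$ for $g\in\mathcal A$. Then every unit vector $u$ in their span satisfies $\operatorname{dist}(P^\perp u,\mathcal A)\to0$ and $\|Pu\|^2\le\frac4{13}+o(1)$.*

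*Proof.* Since $\mathcal A$ is finite-dimensional, $P\bar w_j\to0$, that is, $\bar w_j=P^\perp w_j+o(1)$. Applying (8) to $w_i\pm w_j$ and polarizing gives
$$\langle Pw_i,Pw_j\rangle=\langle P^\perp w_i,P^\perp w_j\rangle+o(1).$$
By the last hypothesis and (10), $u_j=P^\perp w_j+\theta_jPw_j+o(1)$, which proves the first claim. Orthonormality now reads $\delta_{ij}=(1+\theta_i\theta_j)\langle Pw_i,Pw_j\rangle+o(1)$. Hence
$$\langle Pu_i,Pu_j\rangle=\delta_{ij}\frac{\theta_j^2}{1+\theta_j^2}+o(1),$$
and $\theta_j\le\frac23$ proves the second claim. ∎

### D.1. The case $\Gamma_n\to0$

By (9), we can choose $\delta_n\to0$ so slowly that $R(\delta_nt)=o(f(h^2))$. Let $\mathcal W$ be the spectral subspace of $Q$ for $[0,\delta_nt]$. Let $R_0$ equal $R(Q)$ on $\mathcal W$ and vanish on $\mathcal W^\perp$, and put $S_0=f(L)-R_0$. Then
$$\|S-I-S_0\|=o(f(h^2)). \tag{11}$$

By Lemma 2, $\|P_{\mathcal K}w\|\ge\|w\|/3$ on $\mathcal W$. So $\mathcal M=\mathcal W\oplus(\mathcal K\cap\mathcal W^\perp)$ has dimension $k$, and the same inequality holds on $\mathcal M$. Subspaces of equal dimension have the same largest principal angle as their complements. Hence every unit $v\perp\mathcal M$ satisfies $\|(I-P_{\mathcal K})v\|\ge\frac13$, and
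$$S_0[v]=f(L)[v]\ge f(ch^2)/9 .$$
Thus $\lambda_{k+1}(S_0)\ge cf(h^2)$.

The form $S_0$ is negative definite on $P_{\mathcal K}\mathcal W$, and the matrix $S_0$ annihilates $\mathcal K\cap\mathcal W^\perp$. Its first $k$ eigenvectors therefore consist of $\dim\mathcal W$ vectors with negative eigenvalues and a basis of $\mathcal K\cap\mathcal W^\perp$.

A unit eigenvector with eigenvalue $-\lambda<0$ has $\lambda\le1$ and $u=B_\lambda w$, where $w=R_0u/\lambda\in\mathcal W$. As $P_{\mathcal K}w=P_{\mathcal K}u$, we have $\|w\|\le3$. Hence $Q[w]=o(t)$, and $\operatorname{dist}(\bar w,\mathcal C)\to0$ by Theorem 3. So Lemma 4 applies to these eigenvectors with $\mathcal A=\mathcal C$.

The remaining eigenvectors lie in $\mathcal K$, so they are within $o(1)$ of $\mathcal C$ and have mass $o(1)$ on $H$. Thus the first $k$ eigenvectors of $S_0$ satisfy Definition 1. By (11) and the Davis–Kahan theorem, so do those of $S$.

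### D.2. The case $\Gamma_n\to\infty$

We first show that $\lambda_j(S-I)\le-cR(t)$ for finite $j\le r$. Take a $j$-dimensional space of Lipschitz functions $G$ on which $G\mapsto G\circ F\in L^2(\mu)$ is injective. Choose Lipschitz functions $g$, linear in $G$, with $\|g-G\circ F\|\le\frac14\|G\circ F\|$.

Let $\|G\circ F\|=1$ and take $a,b$ from Lemma 3. Then $\langle g^+,a-b\rangle\ge\frac34-o(1)$ and $\|a-b\|\to\sqrt2$. Let $\Pi$ be the spectral projection of $Q$ for $[0,C_1t]$. For a large constant $C_1$, Lemma 3 gives $\|(I-\Pi)(a-b)\|\le\frac1{10}$, and hence $\|\Pi g^+\|\ge\frac13$. By Jensen's inequality, Lemma 1 and (9),
$$(S-I)[g^+]\le Cf(h^2)-R(C_1t)/9\le-cR(t).$$
The min-max principle gives the eigenvalue bound.

Let $u$ be the $j$-th unit eigenvector, with eigenvalue $-\lambda$. Then $cR(t)\le\lambda\le1$ and
$$u=B_\lambda w,\qquad w=R(Q)u/\lambda .$$
Let $w_0$ be the spectral component of $w$ for $Q$ in $[0,\delta_0t]$. By (9), $\|w-w_0\|\le R(\delta_0t)/\lambda=O(1)$. Lemma 2 and $P_{\mathcal K}w=P_{\mathcal K}u$ give $\|w_0\|\le3(1+\|w-w_0\|)$. So $\|w\|=O(1)$.

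For fixed $\eta$ we have $Q[w]\le\eta\|w\|^2+2(R(\eta)/\lambda)^2$, so (9) gives $Q[w]\to0$. By Theorem 3, $\operatorname{dist}(\bar w,\mathcal V)\to0$.

For Lipschitz $g$,
$$\|(I-B_\lambda)g^+\|^2\le f(L)[g^+]/\lambda=O(1/\Gamma_n).$$
By approximation, $B_\lambda\hat g=\hat g+o(1)$ for every fixed $g\in L^2(\mu)$. If $g\perp\mathcal V$, then
$$\langle u,\hat g\rangle=\langle w,B_\lambda\hat g\rangle=\langle w,\hat g\rangle+o(1)=\langle\bar w,\hat g\rangle+o(1)=o(1),$$
because $w-\bar w$ is supported on $H$. If $r<\infty$, we have also verified the hypotheses of Lemma 4 for the first $r$ eigenvectors with $\mathcal A=\mathcal V$. ∎

## E. Proofs of the Corollaries

**Corollary 1.** In the first item, $R(t)\to1$ and $f(h^2)\to0$. For $p=0$,
$$\Gamma_n=\log\frac{2+\varepsilon_n}{t+\varepsilon_n}\Big/\log\Big(1+\frac{h^2}{\varepsilon_n}\Big),$$
and both claims follow since $t\le h\to0$. For $p<0$,
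$$\Gamma_n\asymp\min\{1,\varepsilon_n/t\}^{|p|}\max\{1,\varepsilon_n/h^2\}.$$
We have $h^2\le\varepsilon_n^*\le t$. The right side equals $1$ at $\varepsilon_n=\varepsilon_n^*$, and its logarithmic derivative with respect to $\log\varepsilon_n$ is at least $\min\{1,|p|\}$. ∎

**Corollary 2.** Let $U$ have the $\ell$ eigenvectors as columns. Let $P_{\mathcal A}$ project onto the span of the sample indicators of the limit partition. By Definition 1, $U=U_0+PU+o(1)$, where
$$P_{\mathcal A}U_0=U_0,\qquad U_0U_0^T\succeq(\tfrac23-o(1))P_{\mathcal A},\qquad \|PU\|^2\le\tfrac13+o(1).$$

An optimal clustering maximizes $\sum_j\|U^Tv_j\|^2$, where the $v_j$ are the normalized indicators of its parts. The limit partition scores $\|U_0\|_F^2+o(1)$.

Call a part large if it has at least $n\sqrt t$ points, and small otherwise. Large parts have $Pv_j=o(1)$, and small parts have $U_0^Tv_j=o(1)$. Let $\Pi$ project onto the span of the large indicators, and put $\Delta=\operatorname{tr}(P_{\mathcal A}(I-\Pi))$. There are at most $\ell-\operatorname{rank}\Pi\le\Delta$ small parts. So the score is at most
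$$\|U_0\|_F^2-\tfrac23\Delta+\tfrac13\Delta+o(1).$$
Optimality forces $\Delta\to0$, and eventually there are no small parts.

Let $n_{aj}$ count the points of limit class $a$ in part $j$, with class sizes $n_a$ and part sizes $m_j$. Then
$$\Delta=\sum_{a,j}\frac{n_{aj}}{n_a}\Big(1-\frac{n_{aj}}{m_j}\Big)\ge\frac1n\sum_j\big(m_j-\max_an_{aj}\big).$$
So all but $o(n)$ points belong to the majority class of their part. Each of the $\ell$ classes has size $\asymp n$, so the majority classes are distinct. ∎

## F. Proof of Proposition 1

**Polytopes.** If $a$ is farthest from $x$, then $\{\phi_x\le s\}$ contains the points of $\Omega$ within $cs$ of $a$. This gives the lower bound. For the upper bound, write $y\in\Omega$ as a convex combination $\sum_a\theta_aa$ of the vertices, which belong to $\Omega$. Then
$$|x-y|^2=\sum_a\theta_a|x-a|^2-\sum_{\{a,b\}}\theta_a\theta_b|a-b|^2 .$$
Hence $\phi_x(y)\ge c(1-\max_a\theta_a)$, and $\phi_x(y)\le s$ places $y$ within $Cs$ of a vertex.

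**Smooth supports.** If $a$ is farthest from $x$, then $a-x$ is an outer normal at $a$, and $\phi_x(y)\le2\langle a-x,a-y\rangle$. So $\{\phi_x\le s\}$ contains a cap of height $cs$ of an inner tangent ball of fixed radius. Its mass is at least $cs^{(m+1)/2}$.

For the upper bound, fix $x\in\Omega$ and a farthest point $a$. Near $a$, describe $\Omega$ by tangential coordinates and the depth below the boundary. For $x'$ near $x$, the curvature condition makes $\phi_{x'}$ strongly convex in the tangential coordinates on the boundary. It is nonnegative there, and it grows at least linearly with the depth. So the part of $\{\phi_{x'}\le s\}$ in this chart has mass at most $Cs^{(m-1)/2}\cdot s$.

Finitely many such charts cover the farthest points of $x$. They contain $\{\phi_{x'}\le s\}\cap\Omega$ when $x'$ is near $x$ and $s$ is small. Compactness of $\Omega$ makes the constants uniform. ∎
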